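# A Stochastic Block-Coordinate Algorithm for Submodular Minimization with $\widetilde O(n/\epsilon^{4/3})$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a submodular function on $n$ elements, with values in $[-M,M]$, given by an exact value oracle. The best previous bound that is nearly linear in $n$ is $\widetilde O(n/\epsilon^2)$ queries for additive error $\epsilon M$. We give a stochastic block-coordinate algorithm that attains expected error $\epsilon M$ with $\widetilde O(n/\epsilon^{4/3})$ expected queries. Consequently, an integer-valued submodular function can be minimized exactly, with high probability, using $\widetilde O(nM^{4/3})$ queries instead of $\widetilde O(nM^2)$. If the marginal values are integers bounded by $D$, then $\widetilde O(nD/\epsilon)$ queries suffice. The main bound also applies to the global minimization of bounded DR-submodular functions on a box. These results concern the number of queries; the remaining computation is polynomial but not nearly linear.

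## 1. Introduction

Submodular functions describe cuts, ranks, coverage and entropy. In large instances, even one full gradient of a continuous extension is costly, so it is natural to ask how few individual coordinates an algorithm must evaluate.

Li et al. [1] approached this question with a block-coordinate version of the gradient method of Hassani et al. [2]. Their domain is a product of intervals, each node owns one coordinate, and a random subset of the nodes evaluates partial derivatives in each iteration. They state an $O(1/\epsilon^2)$ iteration bound for approximate monotone maximization. On a compact product domain, however, a monotone function is maximized at the top corner. Without monotonicity, beating the ratio $1/2$ requires exponentially many queries [3]. We therefore keep the product domain and the coordinate evaluations and turn to minimization, where every accuracy is attainable.

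Submodular minimization is solvable in polynomial time [4]. Cutting-plane methods use $\widetilde O(n^2)$ queries [5, 6]; see [7] for recent work on strongly polynomial running time. Subquadratic query bounds have come from stochastic subgradient descent. For additive error $\epsilon M$, Chakrabarty et al. [8] obtained $\widetilde O(n^{5/3}/\epsilon^2)$ queries, Hamoudi et al. [9] obtained $\widetilde O(n^{3/2}/\epsilon^2)$, and Axelrod, Liu and Sidford [10] obtained $\widetilde O(n/\epsilon^2)$. The last result gives the pseudopolynomial bound $\widetilde O(nM^2)$, which to our knowledge is the best known (see also [11]). Faster rates are known under additional structure, such as decomposability [12, 13] or matroid intersection [14].

The nearly linear bound leaves open whether the stochastic-gradient exponent 2 is necessary for general submodular functions. We show that it is not. Our contributions, all for randomized algorithms with an exact value oracle, are the following.

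(i) We minimize any submodular function with values in $[-M,M]$ to additive error $\epsilon M$ with $\widetilde O(n/\epsilon^{4/3})$ queries. This improves polynomially on both [10] and the cutting-plane bounds when $\epsilon=n^{-\alpha}$ with $0<\alpha<3/4$.

(ii) For integer-valued functions, we obtain exact minimization with $\widetilde O(nM^{4/3})$ queries. If the marginals are also bounded by $D$, we obtain additive error $\epsilon M$ with $\widetilde O(nD/\epsilon)$ queries.

(iii) We show how to maintain a rounded subgradient exactly along the algorithm's trajectory. An entropy argument bounds how often its entries must be recomputed, although the objective is nonsmooth.

Several ingredients are borrowed. The underlying motion is a regularized form of continuous-time fictitious play, whose $1/t$ rate and Hamiltonian structure are known [15, 16], and it resembles double averaging [17]. Monotonicity of the greedy subgradient was exploited in [8, 10]. We use lifted Metropolis moves [18, 19], thinning with control variates [20], and expiring certificates as in kinetic data structures [21]. The analysis draws on the entropy production method [22, 23] and on the position–velocity test functions of hypocoercivity [24]. The balance between rounding and sampling is analogous to randomized quadrature of monotone functions [25].

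Section 2 collects the background, and Section 3 gives the problem and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Mathematical Background

Let $V=\{1,\dots,n\}$ and $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. For $i\notin S$, the marginal value of $i$ is $f(i\mid S)=f(S\cup\{i\})-f(S)$. The function $f$ is *submodular* if $f(i\mid S)$ is nonincreasing in $S$.

For $u\in\mathbb R^n$, the *greedy vector* $g(u)$ and the *Lovász extension* $F$ are

$$g_i(u)=f\bigl(i\mid\{j:\ u_j>u_i,\ \text{or } u_j=u_i\text{ and }j<i\}\bigr),\qquad F(u)=\langle g(u),u\rangle .$$

We use the following standard facts for submodular $f$ [26, 27]. The function $F$ is convex and positively homogeneous, and $g(u)$ is a subgradient at $u$. Moreover,

$$\sum_{i\in S}g_i(u)\le f(S)\qquad (S\subseteq V),\tag{1}$$

with equality for $S=V$, and

$$F(x)=\int_0^1 f(\{i:x_i>s\})\,ds\qquad (x\in[0,1]^n).\tag{2}$$

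If $|f|\le M$, applying (1) to the set of positive entries gives $\|g(u)\|_1\le3M$. By submodularity, $g_i(u)$ is nondecreasing in $u_i$ and nonincreasing in every other coordinate. It is unchanged when a constant is added to all coordinates. For integer $u$,

$$F(u+e_i)-F(u)=f(i\mid\{j:u_j>u_i\}).\tag{3}$$

We write $\operatorname{Ent}$ for Shannon entropy with natural logarithms, and $\operatorname{Ber}(p)$ for a Bernoulli variable with mean $p$. The notation $\widetilde O$ hides polylogarithmic factors.

## 3. Problem Formulation and Algorithm Design

We seek a set whose value is close to $f^*=\min_{S\subseteq V}f(S)$.

**Assumption 1.** We have $n\ge2$. The function $f$ is submodular, $f(\emptyset)=0$, and $|f(S)|\le M$ for all $S$, where $M>0$ is known. A query returns the exact value $f(S)$.

In this section and in Section 5, $f$ is divided by $3M$. Thus $\|g(u)\|_1\le1$, all marginals lie in $[-1,1]$, and $F$ is 1-Lipschitz in the $\ell_\infty$ norm.

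For $\epsilon\in(0,1]$, set

$$\rho=\lceil(36/\epsilon)^{1/3}\rceil,\quad A=10^{16}(n\rho)^3,\quad W=A\rho^2,\quad R=nW,\quad T=R\rho^3,$$

$$\Lambda=\ln T,\quad \theta=W/\Lambda,\quad m=1+4\rho\ln(n+1),\quad c=\frac1{64m\Lambda}.$$

The large integer $A$ makes the discretization fine. It affects the query bound only through $\Lambda=O(\log(n/\epsilon))$. With $s=10^{16}n\rho$, we have $m\le5\rho\Lambda$, $\Lambda\le8\ln s$ and $s\ge5\cdot8^3\cdot10^7\ln^3s$. These inequalities give

$$\theta\ge10^7n^2\rho^3m\Lambda.\tag{4}$$

**Rounding.** The *levels* are the numbers $\pm((1+1/\rho)^k-1)/n$, $k=0,1,\dots$, that lie in $[-1,1]$. There are at most $m$ of them. Let $Q$ round a number in $[-1,1]$ toward zero to a level, and put

$$Q_i(u)=Q(g_i(u)),\qquad r_i(u)=g_i(u)-Q_i(u).$$

The map $Q$ is nondecreasing, and

$$|Q_i|+|r_i|=|g_i|,\qquad |r_i|\le\frac{|Q_i|+1/n}{\rho},\qquad \sum_i|r_i|\le\frac2\rho.\tag{5}$$

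The next definition records the positions at which $Q_i$ changes or two coordinates meet.

**Definition 2.** Node $i$ has the following *walls*, each a function of $u\in\mathbb Z^n$.

(a) For every level $q$ with $Q(f(i\mid V\setminus\{i\}))<q\le Q(f(\{i\}))$, it has a *level wall* of weight 1,
$$b(u)=\min\{s\in\mathbb Z:\ Q_i(u_1,\dots,u_{i-1},s,u_{i+1},\dots,u_n)\ge q\}.$$

(b) For every $j\ne i$, it has a *pair wall* $b(u)=u_j$ of weight $1/n$.

Writing $\omega_b$ for the weights and summing over the walls of node $i$, we define

$$\lambda_i(u)=\sum_b\frac{\omega_b}{6+|u_i-b(u)|}.$$

The lowest level has no wall, so the total weight is at most $m$ and $\lambda_i\le m/6$.

**The algorithm.** The state consists of $z,y\in\mathbb Z^n$, a displacement $\xi\in\{0,\dots,R\}^n$, and directions $w\in\{-1,1\}^n$. Its *position* is $u=z+\xi$. Define the projected vector

$$x(y)=\Pi_{[0,1]^n}(-y/W).$$

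Start with $z=y=\xi=0$ and $w=(1,\dots,1)$. For $t=0,\dots,T-1$, perform the following steps, using fresh independent randomness for every draw.

1. **Accumulate.** Each node adds to $y_i$ the increment
$$k_i=\operatorname{sgn}(Q_i(u))\operatorname{Ber}(|Q_i(u)|)+A\operatorname{sgn}(r_i(u))\operatorname{Ber}(|r_i(u)|/A).$$

2. **Refresh.** With probability $c\lambda_i(u)$, node $i$ replaces $w_i$ by a uniform sign.

3. **Perturb.** Process $i=1,\dots,n$ in order, and let $\tilde u$ be the current position. If $\xi_i+w_i\notin\{0,\dots,R\}$, reverse $w_i$; this is a *reflection*. Otherwise, replace $\xi_i$ by $\xi_i+w_i$ with probability
$$\min\{1,\exp(-[F(\tilde u+w_ie_i)-F(\tilde u)]/\theta)\}.$$
If this move is declined, reverse $w_i$; this is a *rejection*.

4. **Advance.** Each node adds $B_i=\operatorname{Ber}(x_i(y))$ to $z_i$.

Finally, sort the coordinates of $z$ in decreasing order and return the best prefix $\widehat S$, allowing the empty prefix.

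Steps 1 and 4 perform the optimization. They have little noise, because only the small residual $r$ is sampled with large increments. Steps 2 and 3 keep the nodes from lingering near their walls. As Lemma 11 shows, a node far from its walls can reuse its value $Q_i$, so the iterations need few queries in total.

## 4. Main Results

The statements in this section refer to the original, unscaled function.

**Theorem 3.** *Let Assumption 1 hold and let $\epsilon\in(0,1]$. The algorithm returns a set $\widehat S$ with*
$$\mathbb E[f(\widehat S)]\le f^*+\epsilon M.$$
*It can be implemented with an expected number of*
$$O\bigl(n\,\epsilon^{-4/3}\log^4(n/\epsilon)\bigr)$$
*queries and $\operatorname{poly}(n,1/\epsilon)$ real arithmetic and sampling operations.*

Repetition gives worst-case query bounds and exact minimization.

**Corollary 4.** *Let Assumption 1 hold, $\epsilon\in(0,1]$ and $\zeta\in(0,1/2]$. With probability at least $1-\zeta$, a set of value at most $f^*+\epsilon M$ can be found with $O(n\epsilon^{-4/3}\log^4(n/\epsilon)\log(1/\zeta))$ queries. If $f$ is integer-valued and $M\ge1$, an exact minimizer can be found with the same probability using*
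$$O\bigl(nM^{4/3}\log^4(nM)\log(1/\zeta)\bigr)$$
*queries.*

Small integer marginals need no rounding, and the dependence on $1/\epsilon$ becomes nearly linear.

**Theorem 5.** *Let Assumption 1 hold and let $\epsilon\in(0,1]$. Suppose all marginals are integers in $[-D,D]$ for a known integer $D\ge1$. Then expected error at most $\epsilon M$ is attainable with $O(nD\epsilon^{-1}\log^4(n/\epsilon))$ expected queries.*

The last result returns to continuous functions on the product domains of [1].

**Corollary 6.** *Let $G$ be continuous and DR-submodular, that is, submodular and concave in each coordinate, on a compact box in $\mathbb R^n$ with $n\ge2$. Suppose $|G|\le M$ for a known $M$, and let $\epsilon\in(0,1]$. A point with expected value at most $\min G+\epsilon M$ can be found with $O(n\epsilon^{-4/3}\log^4(n/\epsilon))$ expected exact evaluations of $G$.*

## 5. Performance Analysis

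Let $u(t)$ be the position at the start of iteration $t$. During an iteration, each coordinate of the position changes by an amount in $[-1,2]$.

Call iteration $t$ *crowded* if $|u_i(t)-u_j(t)|\le3$ for some $i\ne j$. In an uncrowded iteration the order of the coordinates does not change, so $F$ agrees with $\langle g(u(t)),\cdot\rangle$ at all positions visited or proposed. Put

$$C=\sum_{t=0}^{T-1}\sum_i\mathbb E[\lambda_i(u(t))],\qquad K=\mathbb E[\text{number of crowded iterations}].$$

In a crowded iteration some pair wall contributes at least $1/(9n)$ to some $\lambda_i$. Hence

$$K\le9nC.\tag{6}$$

The main task is to bound $C$. We begin with the basic properties of walls.

**Lemma 7.** *Every wall $b$ of node $i$ is independent of $u_i$ and takes integer values in $[\min_ju_j,\max_ju_j+1]$. If $u'-u\in[-1,2]^n$, then $b(u')-b(u)\in[-1,2]$. For the wall of level $q$, we have $Q_i(u)\ge q$ if and only if $u_i\ge b(u)$.*

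*Proof.* The claims for pair walls are immediate. For level walls, $Q_i$ is nondecreasing in $u_i$. It equals $Q(f(i\mid V\setminus\{i\}))$ when $u_i$ is below all other coordinates and $Q(f(\{i\}))$ when $u_i$ is above them. This gives the range and the equivalence.

Raising another coordinate cannot increase $Q_i$, so $b$ is nondecreasing. Adding an integer to all coordinates adds the same integer to $b$. These two facts give the bound on $b(u')-b(u)$. □

Next, let $\Delta_t$ be the increase in the entropy of the state during Step 2 of iteration $t$, and let $\Delta=\sum_t\Delta_t$. For the state immediately after that step, define

$$\sigma_i=\mathbb E[w_i\mid z,\xi,y,(w_j)_{j\ne i}].$$

Thus $|\sigma_i|$ measures how well the rest of the state predicts the direction of node $i$.

**Lemma 8.** *For every $t$, we have $\Delta_t\ge\frac c2\sum_i\mathbb E[\lambda_i(u(t))\sigma_i^2]$.*

*Proof.* Condition on $(z,\xi,y)$, which Step 2 leaves unchanged. The probabilities $p_i=c\lambda_i$ are then fixed. Let $w$ and $w'$ be the directions before and after the step, and let $v^i=(w'_1,\dots,w'_{i-1},w_{i+1},\dots,w_n)$. Telescoping gives

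$$\operatorname{Ent}(w')-\operatorname{Ent}(w)=\sum_i\bigl[\operatorname{Ent}(w_i'\mid v^i)-\operatorname{Ent}(w_i\mid v^i)\bigr].$$

By concavity of entropy, the $i$th term is at least $p_i[\ln2-\operatorname{Ent}(w_i\mid v^i)]$. In particular, it is nonnegative. Since $(w'_j)_{j\ne i}$ is obtained from $v^i$ using independent randomness,

$$\operatorname{Ent}(w_i\mid v^i)\le\operatorname{Ent}(w_i'\mid v^i)\le\operatorname{Ent}\bigl(w_i'\mid(w'_j)_{j\ne i}\bigr).$$

By Pinsker's inequality, a random sign with mean $\sigma$ has entropy at most $\ln2-\sigma^2/2$. Substituting and averaging over $(z,\xi,y)$ proves the lemma. □

One inequality controls both the optimization error and the total entropy gain.

**Lemma 9.** *We have $\theta\Delta+\mathbb E[F(z(T))]-Tf^*\le11R+2K$.*

*Proof.* Define

$$\psi(y)=\max_{x\in[0,1]^n}\Bigl\{-\langle y,x\rangle-\frac W2\|x\|_2^2\Bigr\},\qquad H=F(z+\xi)+\psi(y).$$

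Then $\nabla\psi(y)=-x(y)$, and $x_i(y)$ is a $1/W$-Lipschitz function of $y_i$. We follow the quantity

$$\Phi=\mathbb E[H]-\theta\operatorname{Ent}(z,\xi,y,w),$$

which is initially zero. All laws involved have finite support. Consider one iteration with initial values $u$ and $y$, and write $g=g(u)$.

*Step 1.* Given $(z,\xi,w)$, the increment $k$ is independent of $y$. Adding an independent variable cannot reduce entropy, so the entropy of the state does not decrease. Given the whole state, we have $\mathbb E k_i=g_i$, $\mathbb E|k_i|\le|g_i|$ and $\mathbb Ek_i^2\le2|Q_i|+2A|r_i|$. By smoothness of $\psi$ and (5), $\Phi$ increases by at most

$$-\mathbb E\langle g,x(y)\rangle+\frac{1+2A/\rho}{W}.$$

*Step 2.* The function $H$ does not depend on $w$, so $\Phi$ decreases by $\theta\Delta_t$.

*Step 3.* The update of node $i$ is a Metropolis step for the involution $(\xi_i,w_i)\mapsto(\xi_i+w_i,-w_i)$, followed by a reversal of $w_i$. Proposals outside the range of $\xi_i$ are declined. Both operations preserve the measure $\pi=e^{-H/\theta}$. If $\mu$ is the law of the state, then $\Phi=\theta\sum\mu\ln(\mu/\pi)$. By the log-sum inequality, which does not require $\pi$ to be normalized, $\Phi$ does not increase.

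*Step 4.* Given the current $(\xi,y,w)$, the increment $B$ is independent of $z$, so the entropy does not decrease. In an uncrowded iteration, $H$ changes by $\langle g,B\rangle$. In a crowded one, it increases by at most $1\le\langle g,B\rangle+2$. Also,

$$\mathbb E\langle g,B\rangle=\mathbb E\langle g,x(y+k)\rangle\le\mathbb E\langle g,x(y)\rangle+\frac{\mathbb E\|g\|_2^2}{W}\le\mathbb E\langle g,x(y)\rangle+\frac1W.$$

Summing over the four steps and all iterations gives

$$\Phi(T)+\theta\Delta\le\frac{T(2+2A/\rho)}W+2K\le4R+2K.\tag{7}$$

Each node has at most $2(T+1)(R+1)(2(A+1)T+1)\le T^5$ reachable states. The entropy term in $\Phi(T)$ is therefore at most $5n\theta\Lambda=5R$.

Finally, let $S^*$ be a minimizer. Evaluating the maximum in $\psi$ at the indicator vector of $S^*$ and using $\|\xi\|_\infty\le R$, we get

$$H\ge F(z)-R-\sum_{i\in S^*}y_i-\frac R2.$$

Since $\mathbb E[y(T)]=\sum_t\mathbb E[g(u(t))]$, inequality (1) gives $\mathbb E\sum_{i\in S^*}y_i(T)\le Tf^*$. Combining these estimates with (7) proves the lemma. □

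The next lemma is the central estimate. Informally, a wall can keep following a node only if the rest of the state predicts the node's direction. By Lemma 8 such prediction produces entropy, and by Lemma 9 only a limited amount can be produced.

**Lemma 10.** *We have $C\le3\cdot10^5\,nm\rho^3\Lambda^2$ and $2K\le R$.*

*Proof.* Let $\kappa(s)=\operatorname{sgn}(s)\ln(1+|s|/6)$, so that $\kappa'(s)=1/(6+|s|)$. Then

$$\tfrac23\kappa'(h)\le\kappa'(s)\le\tfrac32\kappa'(h)\qquad\text{whenever }|s-h|\le3.\tag{8}$$

Define

$$\chi_i(u)=\sum_b\omega_b\,\kappa(u_i-b(u)),\qquad \Psi=\sum_iw_i\chi_i(u),$$

where $b$ ranges over the walls of node $i$. Reachable positions lie in $[0,2T]^n$. By Lemma 7, they satisfy $|\chi_i|\le m\Lambda$ and $|\Psi|\le nm\Lambda$.

*The drift of $\Psi$.* Consider the state immediately after Step 2, and draw $B$ at this point. This is allowed because Step 3 does not change $y$. Let $a_j=w_j$ if $\xi_j+w_j\in\{0,\dots,R\}$, and $a_j=0$ otherwise. For a fixed node $i$, define a comparison position $u^i$ by

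$$u^i_i=u_i+w_i+B_i,\qquad u^i_j=u_j+a_j+B_j\quad(j\ne i).$$

For a wall $b$ of node $i$, put $h=u_i-b(u)$ and $\delta=B_i-[b(u^i)-b(u)]$. By Lemma 7, $|\delta|\le2$, and $\delta$ is a function of $(z,\xi,(w_j)_{j\ne i},B)$. For either value of $w_i$,

$$\begin{aligned}w_i[\kappa(h+\delta+w_i)-\kappa(h)]={}&\frac{\kappa(h+\delta+1)-\kappa(h+\delta-1)}2\\&+w_i\left[\frac{\kappa(h+\delta+1)+\kappa(h+\delta-1)}2-\kappa(h)\right].\end{aligned}$$

By (8), the first term is at least $\frac23\kappa'(h)$, and the last bracket has absolute value at most $5\kappa'(h)$. Summing over the walls with their weights gives

$$w_i[\chi_i(u^i)-\chi_i(u)]\ge\tfrac23\lambda_i+w_i\Gamma_i,$$

where $|\Gamma_i|\le5\lambda_i$ and $\Gamma_i$ is a function of $(z,\xi,(w_j)_{j\ne i},B)$. Given $y$, the vector $B$ is independent of the rest of the state. Hence $\mathbb E[w_i\Gamma_i]=\mathbb E[\sigma_i\Gamma_i]$. Using $5|\sigma|\le\frac16+\frac{75}2\sigma^2$ and Lemma 8, we obtain

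$$\sum_i\mathbb E\bigl[w_i(\chi_i(u^i)-\chi_i(u))\bigr]\ge\frac12\sum_i\mathbb E[\lambda_i]-\frac{75}c\Delta_t.\tag{9}$$

*Corrections to the drift.* The actual next position $u'$ equals $u^i$ unless node $i$ is reflected or some node has a rejection. In all cases, Lemma 7 and (8) show that $\chi_i(u')$ and $\chi_i(u^i)$ are within $5\lambda_i$ of $\chi_i(u)$. They therefore differ by at most $10\lambda_i\le2m\Lambda$.

Given the state and $B$, some rejection occurs with probability at most $n/\theta$. By (4), the expected loss in (9) from this event is at most $\frac18\sum_i\mathbb E[\lambda_i]$. Each reflection loses at most $2m\Lambda$. In addition, each change of a direction, in Step 2 or Step 3, alters $\Psi$ by at most $2m\Lambda$.

Let $N$ be the total number of refreshes, rejections and reflections. Summing over all iterations gives

$$2nm\Lambda\ge\mathbb E[\Psi(T)-\Psi(0)]\ge\frac38C-\frac{75}c\Delta-4m\Lambda\,\mathbb E[N].\tag{10}$$

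*Counting events.* The expected number of refreshes is $cC$. The expected number of rejections is at most $1/\theta$ in an uncrowded iteration, because $\|g\|_1\le1$, and at most $n/\theta$ in a crowded one. By (6), their expected total is at most

$$\frac{T+nK}\theta\le n\rho^3\Lambda+\frac{9n^2C}\theta.$$

Between two consecutive reflections, a node either has a refresh or rejection, or moves for $R$ iterations. The number of reflections is thus at most $n+nT/R=n+n\rho^3$ plus the number of refreshes and rejections. Consequently,

$$\mathbb E[N]\le2cC+4n\rho^3\Lambda+\frac{18n^2C}\theta.\tag{11}$$

*Closing the estimate.* Since $z(T)/T\in[0,1]^n$, equation (2) gives $F(z(T))\ge Tf^*$. Lemma 9 and (6) then yield

$$\Delta\le11n\Lambda+\frac{18nC}\theta.\tag{12}$$

Substituting (11), (12) and $c=1/(64m\Lambda)$ into (10), we find

$$\frac C4\le53000\,nm\rho^3\Lambda^2+\frac{(86400n+72n^2)m\Lambda}{\theta}\,C.$$

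By (4), the last coefficient is at most $1/100$. Since $C$ is finite, the first claim follows. For the second, (6) and (4) give

$$2K\le18nC\le5.4\cdot10^6n^2m\rho^3\Lambda^2\le\theta\Lambda\le R.\qquad\square$$

It remains to convert the bound on $C$ into a bound on queries.

**Lemma 11.** *The algorithm can be simulated exactly with $O(\Lambda(n+C)+n\rho^3\Lambda)$ expected queries, plus at most $4n\rho^4$ expected queries for the residual increments in Step 1.*

*Proof.* The values $f(\{i\})$ and $f(i\mid V\setminus\{i\})$, and the final choice of a prefix, cost $O(n)$ queries. One marginal costs two queries. By Lemma 7, any specified level wall can be located by binary search with $O(\Lambda)$ queries.

*Maintaining $Q_i$.* If node $i$ has no level wall, then $Q_i$ is a known constant. Otherwise the node performs *inspections*, the first at time 0. At an inspection it computes $Q_i(u)$ and the distance $d$ from $u_i$ to its nearest level wall. The walls are ordered by level, so only the wall of level $Q_i(u)$ and the wall of the next level need to be located, when they exist. An inspection therefore costs $O(\Lambda)$ queries.

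The next inspection is scheduled $\tau=1+\lfloor d/6\rfloor$ iterations later. By Lemma 7, each difference $u_i-b(u)$ changes by at most 3 per iteration. At the start of each of the $\tau$ covered iterations, it has changed by at most $d/2$. Hence $Q_i$ is unchanged, and the distance to the nearest level wall lies in $[d/2,3d/2]$.

Since $d<6\tau$, the sum of $\lambda_i$ over these iterations is at least

$$\frac{\tau}{6+3d/2}\ge\frac{\tau}{6+9\tau}\ge\frac1{15}.$$

Allowing one unfinished interval per node, the expected number of inspections is at most $n+15C$.

*Step 1.* The first part of $k_i$ needs only $Q_i$. For the second part, select node $i$ with probability $(|Q_i|+1/n)/(\rho A)$. A selected node evaluates $g_i$ and makes its residual increment with probability $\rho|r_i|/(|Q_i|+1/n)$, which is at most 1 by (5). This gives the required law. The expected number of queries is at most $4T/(\rho A)=4n\rho^4$.

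*Step 2.* Let $d$ be the distance found at the last inspection. Assign to the level walls disjoint events, each of probability $c/(6+d/2)$. If the event for $b$ occurs, locate $b$ and refresh with probability $(6+d/2)/(6+|u_i-b(u)|)\le1$. Assign further disjoint events to the pair walls, with their exact refresh probabilities, which require no queries. All these events have total probability at most $cm/6<1$, and the resulting refresh probability is $c\lambda_i$.

The expected number of wall searches in one inspection interval is at most $\tau cm/(6+d/2)\le1$. Inspections and refreshes together therefore cost $O(\Lambda(n+C))$ expected queries.

*Step 3.* Put $\beta_i=2|Q_i|+1/n$ in an uncrowded iteration and $\beta_i=1$ in a crowded one. By (5), the rejection probability of node $i$ is at most $\beta_i/\theta$. Draw the uniform variable that decides rejection first, and evaluate the change in $F$ by (3) only if this variable is below $\beta_i/\theta$. The expected number of queries is at most

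$$\frac{2(3T+nK)}\theta=O(n\rho^3\Lambda+C).\qquad\square$$

We can now prove the results of Section 4.

*Proof of Theorem 3.* By (2) and homogeneity, $f(\widehat S)\le F(z(T))/T$. Since $\Delta\ge0$, Lemmas 9 and 10 give

$$\mathbb E[f(\widehat S)]-f^*\le\frac{12R}T=\frac{12}{\rho^3}\le\frac\epsilon3.$$

Multiplying by $3M$ gives the error bound. By Lemmas 10 and 11, the expected number of queries is

$$O(nm\rho^3\Lambda^3+n\rho^4)=O(n\rho^4\Lambda^4)=O\bigl(n\epsilon^{-4/3}\log^4(n/\epsilon)\bigr).$$

There are $T=O(n^4\rho^8)$ iterations, and each uses polynomially many operations. □

*Proof of Corollary 4.* Run the algorithm with accuracy $\epsilon/4$, and stop it if it exceeds four times its expected query bound. By Markov's inequality, applied to the error and to the query count, it finishes with error at most $\epsilon M$ with probability at least $1/2$. Return the best result of $\lceil\log_2(1/\zeta)\rceil$ independent runs. For integer-valued $f$, take $\epsilon=1/(2M)$. □

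*Proof of Theorem 5.* If $D>\rho$, Theorem 3 already gives the bound. Otherwise, use as levels the numbers $k/(3M)$ in $[-1,1]$ with $k\in\mathbb Z$ and $|k|\le D$. Replace $m$ by $2D+1$ and define $c$ accordingly. The new $m$ is no larger than the old one, so (4) still holds.

Now $Q_i=g_i$ and $r_i=0$. Thus (5) and Lemmas 7–11 hold with the same proofs, and the residual queries can be omitted. The expected number of queries is $O(nD\rho^3\Lambda^3)$. □

*Proof of Corollary 6.* By concavity in each coordinate, $G$ attains its minimum at a corner of the box. Let $v_S$ be the corner whose coordinates are at their upper ends on $S$ and at their lower ends elsewhere. Then $f(S)=G(v_S)-G(v_\emptyset)$ is submodular and satisfies $|f|\le2M$. Apply Theorem 3 with accuracy $\epsilon/2$. □

## 6. Conclusion

With an exact value oracle, a submodular function bounded by $M$ can be minimized to additive error $\epsilon M$ by a randomized algorithm making $\widetilde O(n/\epsilon^{4/3})$ queries. For integer-valued functions, this gives exact minimization with $\widetilde O(nM^{4/3})$ queries. Each node tracks a rounded partial derivative exactly and samples only the remainder.

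The exact oracle is essential: with independent noise of constant variance, even comparing two values to accuracy $\epsilon$ takes order $1/\epsilon^2$ samples. Our constants and non-oracle work are large, and we prove no matching lower bound. It remains open whether $\widetilde O(n/\epsilon)$ queries suffice without the assumption of Theorem 5, and whether the method extends to continuous submodular functions that are not concave in each coordinate.

## References

[1] Z. Li, M. Zhang, J. Zhu, R. Zheng, Q. Zhang, and Q. Wu, "Stochastic block-coordinate gradient projection algorithms for submodular maximization," *Complexity*, Article ID 2609471, 2018.

[2] H. Hassani, M. Soltanolkotabi, and A. Karbasi, "Gradient methods for submodular maximization," *NeurIPS*, 2017.

[3] U. Feige, V. S. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM Journal on Computing*, vol. 40, 2011.

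[4] M. Grötschel, L. Lovász, and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, vol. 1, 1981.

[5] Y. T. Lee, A. Sidford, and S. C. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization," *FOCS*, 2015.

[6] H. Jiang, "Minimizing convex functions with rational minimizers," *Journal of the ACM*, vol. 70, 2022.

[7] A. Ene and H. L. Nguyen, "A faster strongly polynomial time algorithm for submodular function minimization," arXiv:2610.25403, 2026.

[8] D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C. Wong, "Subquadratic submodular function minimization," *STOC*, 2017.

[9] Y. Hamoudi, P. Rebentrost, A. Rosmanis, and M. Santha, "Quantum and classical algorithms for approximate submodular function minimization," *Quantum Information and Computation*, vol. 19, 2019.

[10] B. Axelrod, Y. P. Liu, and A. Sidford, "Near-optimal approximate discrete and continuous submodular function minimization," *SODA*, 2020; arXiv:1909.00171.

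[11] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, "Parallel submodular function minimization," *NeurIPS*, 2023; arXiv:2309.04643.

[12] P. Stobbe and A. Krause, "Efficient minimization of decomposable submodular functions," *NeurIPS*, 2010.

[13] A. Ene and H. L. Nguyen, "Random coordinate descent methods for minimizing decomposable submodular functions," *ICML*, 2015.

[14] D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, and S. C. Wong, "Faster matroid intersection," *FOCS*, 2019.

[15] C. Harris, "On the rate of convergence of continuous-time fictitious play," *Games and Economic Behavior*, vol. 22, 1998.

[16] G. Ostrovski and S. van Strien, "Piecewise linear Hamiltonian flows associated to zero-sum games: transition combinatorics and questions on ergodicity," *Regular and Chaotic Dynamics*, vol. 16, 2011.

[17] Y. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," *Journal of Optimization Theory and Applications*, vol. 165, 2015.

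[18] P. Gustafson, "A guided walk Metropolis algorithm," *Statistics and Computing*, vol. 8, 1998.

[19] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Annals of Applied Probability*, vol. 10, 2000.

[20] J. Bierkens, P. Fearnhead, and G. Roberts, "The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data," *Annals of Statistics*, vol. 47, 2019.

[21] J. Basch, L. J. Guibas, and J. Hershberger, "Data structures for mobile data," *Journal of Algorithms*, vol. 31, 1999.

[22] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, "Nonlinear diffusion limit for a system with nearest neighbor interactions," *Communications in Mathematical Physics*, vol. 118, 1988.

[23] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: a framework for analyzing slow-mixing Markov chains," *FOCS*, 2024.

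[24] C. Villani, "Hypocoercivity," *Memoirs of the American Mathematical Society*, vol. 202, 2009.

[25] E. Novak, "Quadrature formulas for monotone functions," *Proceedings of the American Mathematical Society*, vol. 115, 1992.

[26] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[27] S. Fujishige, *Submodular Functions and Optimization*, 2nd edition, Elsevier, 2005.
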